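# Index and Smooth Stability for Mixed Quasi-variational Inequalities: The Critical Dimension Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract** An isolated solution of a mixed quasi-variational inequality is stable if its index is nonzero. We determine the dimensions in which the converse holds, for smooth single-valued data, smooth perturbations, and solutions satisfying linear independence and strict complementarity. It holds in dimensions one and two, where a solution of index $i$ splits into exactly $|i|$ solutions under a suitable $C^\infty$-small perturbation. It fails from dimension three on, even without constraints. We construct three forms in three variables, of degrees 3, 4 and 5, whose isolated common zero has index zero and survives every $C^4$-small perturbation. We also construct polynomial problems in dimension three with a solution of index zero that splits into arbitrarily many solutions under every nondegenerate $C^\infty$-small perturbation.

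**Keywords** Degree theory · Mixed quasi-variational inequality · Isolated solution · Stability · Cubic surface

**Mathematics Subject Classification** 49J40 · 90C31 · 55M25 · 58K60

## 1 Introduction

Topological degree is the standard tool for showing that a solution of a variational inequality survives perturbation when neither monotonicity nor nonsingularity is available; see [1,2]. Wang, Xiao and Chen [3] carry it over to the generalized mixed quasi-variational inequality (GMQVI). Their Theorem 4.2 gives, under continuity assumptions, lower semicontinuity of the local solution map at an isolated solution of nonzero index.

Is a nonzero index also necessary? The answer decides whether degree theory is a complete test for stability. For equations and uniformly small perturbations, it is positive and classical [4]. In applications, however, parameters usually enter smoothly, as in [3, Example 4.2]. The perturbation is then small together with its derivatives, and the classical argument no longer applies.

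Simon and Titus [5] and Anker [6] study the removal of zeros of index zero with control of derivatives. Coffman and Lebl [7, Question 4.3] ask whether such a zero of a smooth, analytic or polynomial map can always be removed by a homotopy of the same class. They leave the question open and remark that the answer may depend on the dimension. Gusein-Zade [8] treats the related problem for critical points of analytic functions of two variables. Recently, Pahl [9, Theorem 3.5] proved that a nonzero index is necessary for payoff-robustness of an isolated completely mixed equilibrium whose Jacobian has corank one.

In this paper we locate the dimension at which the index stops being a complete test. We consider problems in $\mathbb R^n$ with smooth single-valued data, at isolated solutions satisfying linear independence and strict complementarity. For every $4\le r\le\infty$, we prove that a nonzero index characterizes $C^r$-stability in this class if and only if $n\le2$. For $n\le2$, the least number of solutions of a nondegenerate $C^\infty$-small perturbation is the absolute value of the index. For $n=3$, this number is unbounded already among polynomial equations of index zero.

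The planar proof adapts the blow-up method used for real deformations of plane curves by A'Campo [10] and Gusein-Zade [8]. The obstruction in dimension three is algebraic. Two of the equations define a bundle of real curves on a cubic cone, and the third prevents these curves from turning back. When the cone is deformed, the group law of the cubic prevents some of them from getting through. One of our two arguments uses hyperbolic curves, whose deformations are studied by Kummer and Shamovich [11].

Section 2 contains definitions and known results. Section 3 proves the main theorems for equations, and Sect. 4 applies them to the GMQVI and to finite games.

## 2 Preliminaries

Smooth means $C^\infty$, and a zero is *nondegenerate* if the Jacobian there is invertible. Let $F:\mathbb R^n\to\mathbb R^n$, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be smooth, with $f$ and all $c_l(x,\cdot)$ convex. Put $K(x)=\{y:c(x,y)\le0\}$. We consider the smooth GMQVI: find $x\in K(x)$ such that

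$$\langle F(x),y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K(x).\tag{1}$$

For $f=0$ and $m=0$, this is the equation $F(x)=0$.

**Definition 2.1** A solution $x_0$ of (1) is *strict* if the gradients $\nabla_yc_l(x_0,x_0)$ of the active constraints are linearly independent and their Lagrange multipliers are positive.

Near a strict solution, $K(x)$ satisfies Slater's condition. Let $\Pi^f_{K(x)}\varphi$ be the minimizer of $\|y-\varphi\|^2+2f(y)$ over $K(x)$. The solutions of (1) are the zeros of the natural map

$$\Phi(x)=x-\Pi^f_{K(x)}(x-F(x)).\tag{2}$$

The index of an isolated solution in the sense of [3] is the local Brouwer degree $i(\Phi,x_0)$.

**Definition 2.2** Let $x_0$ be the only zero of a smooth map $\Phi:B\to\mathbb R^n$, where $B\subset\mathbb R^n$ is a closed ball centered at $x_0$. Let $1\le r\le\infty$.

(a) The zero is *$C^r$-stable* if $\Phi$ is not a limit in $C^r(B)$ of smooth maps without zeros.

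(b) $\nu(\Phi,x_0)$ is the infimum of all $M$ such that $\Phi$ is a limit in $C^\infty(B)$ of maps with exactly $M$ zeros, all nondegenerate.

Clearly $\nu\ge|i|$. A zero of nonzero index is $C^r$-stable for all $r$, and $C^r$-stability implies $C^{r'}$-stability for $r'>r$. Moreover, $C^\infty$-stability means $\nu>0$.

Approximations can be localized. Suppose $g\to\Phi$ only on a neighborhood of $x_0$, and let $\chi$ be a cutoff supported there and equal to 1 near $x_0$. Then $\Phi+\chi(g-\Phi)\to\Phi$ on $B$, and eventually all its zeros lie where $\chi=1$. Thus Definition 2.2 does not depend on $B$, and successive local approximations can be combined. We use this without comment, and we often omit the index of a sequence.

**Lemma 2.1** *The numbers $|i|$ and $\nu$, and $C^r$-stability, are unchanged by a smooth change of coordinates, by multiplication by a smooth invertible matrix, and by passing between $\Phi$ and its suspension $(x,w)\mapsto(\Phi(x),w)$. If $\dim\ker D\Phi(x_0)\le2$, these operations turn $\Phi$ into a map of the plane.*

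*Proof* Only the suspension needs an argument. Let $(g',g'')\to(\Phi(x),w)$ in $C^r$. The equation $g''=0$ has a unique local solution $w=\omega(x)$, and $\omega\to0$ in $C^r$. Then $g'(x,\omega(x))\to\Phi$ in $C^r$, and zeros and nondegenerate zeros correspond.

For the last assertion, the inverse function theorem brings $\Phi$ to the form $(\varphi(x,w),w)$, with $\dim x=\dim\ker D\Phi(x_0)$. Since $\varphi(x,w)-\varphi(x,0)$ is a smooth matrix times $w$, this is equivalent to a suspension of $\varphi(\cdot,0)$. □

**Lemma 2.2** (cf. [12, Sect. 2.8]) *Let $a_j\to0$ in $C^\infty$, with supports in a fixed compact set. There is a smooth $a(t,x)$ with $a(0,\cdot)=0$ such that the functions $a(2^{-j},\cdot)$ form a subsequence of $(a_j)$.*

*Proof* Pass to a subsequence with $\|a_j\|_{C^j}\le2^{-j^2}$. Put $a=\sum_j\chi(2^jt)a_j$, where $\chi$ is smooth, $\chi(1)=1$ and $\operatorname{supp}\chi\subset\,]2/3,4/3[$. □

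The next three lemmas are classical.

**Lemma 2.3** *The following hold for smooth complex-valued functions.*

(a) [13, Theorem 7.5.5] *If $g(0,\cdot)$ has a zero of order $m$ at $0$, then near the origin $g(x,y)$ is a smooth nonvanishing function times a monic polynomial of degree $m$ in $y$, whose lower coefficients are smooth in $x$ and vanish at $0$.*

(b) [14] *Let $E(\xi,v)$ be smooth on $\mathbb R^d\times\mathbb R$, and let $\Gamma(\xi,v)$ be a monic polynomial in $v$ with smooth coefficients. Then $E=q\Gamma+S$, where $q$ is smooth and $S$ is a polynomial in $v$ of lower degree with smooth coefficients.*

The complex case of (b) follows from the real one by dividing first by $\Gamma\bar\Gamma$.

**Lemma 2.4** [15, Chaps. 3, 8, 9] (a) *Let $C=\{H=0\}$ be a smooth plane cubic and $L$ the class of a line section. An effective divisor is cut out by a form of degree $k$ if and only if it is linearly equivalent to $kL$. The form is unique up to a scalar and multiples of $H$. It can be taken real if $H$ and the divisor are real.*

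(b) *Let $X$ be a complex cubic surface with at most isolated singularities which is not a cone. Its minimal resolution has Picard lattice $\mathbb Z^7$, of signature $(1,6)$. The canonical class is minus the class of a plane section, and each exceptional curve has square $-2$.*

**Lemma 2.5** [16, Chap. XI] *If the Wronskians of $(y_0,\dots,y_l)$, $0\le l\le m$, do not vanish on an interval, then a nontrivial linear combination of $y_0,\dots,y_m$ has at most $m$ zeros there.*

In particular, this applies to functions $e^{ls}(1+\varepsilon_l(s))$ with finitely many fixed distinct exponents $l$, if the $\varepsilon_l$ are small in $C^m$. The required smallness does not depend on the interval, because the Wronskians are exponentials times perturbed Vandermonde determinants.

## 3 Index and Stability of Isolated Zeros

We begin with the plane. Identify the target with $\mathbb C$ and write $\zeta=x+\mathrm iy$. Call a smooth function *split* if, near the origin, it is a nonvanishing function times finitely many functions (possibly none) with a nondegenerate zero at the origin. Call it *splittable* if, on some disc, it is a $C^\infty$ limit of split functions that have no zeros off the origin.

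Products of splittable functions are splittable. So are limits of splittable functions that have no zeros off the origin.

**Lemma 3.1** *Let $Q(x,v)$ be a monic polynomial in $v$ with smooth complex coefficients, and let $I,I'$ be compact intervals. Let $E_j\to0$ in $C^\infty$, with supports in a fixed compact set. Along a subsequence, $Q+E_j=u_jQ_j$ on $I\times I'$, where $u_j$ is smooth and nonvanishing, and $Q_j$ is monic with coefficients converging to those of $Q$ in $C^\infty(I)$.*

*Proof* By Lemma 2.2, it suffices to treat a smooth family $Q+tE(t,x,v)$. For $b\in\mathbb C^m$ put $\Gamma_b=v^m+\sum_lb_lv^{m-l}$, and write $Q=\Gamma_{b^0(x)}$. Lemma 2.3(b) gives

$$E=q(t,x,b,v)\Gamma_b+\sum_ls_l(t,x,b)v^{m-l}.$$

For small $t$, the equation $b=b^0(x)+ts(t,x,b)$ has a smooth solution with $b(0,x)=b^0(x)$. With this $b$ we have $Q+tE=(1+tq)\Gamma_b$. □

**Lemma 3.2** *Every smooth $g:\mathbb R^2\to\mathbb C$ with an isolated zero at the origin is splittable.*

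*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. For small $\delta,\eta>0$ put $\lambda(s)=\eta+(1-\eta)\chi(s/\delta)$.

Suppose first that $g$ is flat at the origin. Loops in $\mathbb C\setminus\{0\}$ are classified by their winding number. Hence there is a smooth $g^*$ that equals $g$ for $|\zeta|\ge\delta$, equals a nonnegative power of $\zeta$ or $\bar\zeta$ near $0$, and has no zeros off the origin. The function $\lambda(|\zeta|)g^*$ is split, and its $C^r$ distance from $g$ is at most

$$C_r\delta^{-r}\|g\|_{C^r(|\zeta|\le2\delta)}+\eta\|g^*\|_{C^r}.\tag{3}$$

This is arbitrarily small if we choose first $\delta$ and then $\eta$.

Otherwise we use induction on the order $m$ of $g$ at the origin. After a rotation, Lemma 2.3(a) lets us replace $g$ by

$$R(x,y)=y^m+\sum_{l=1}^ma_l(x)y^{m-l},\qquad a_l=O(x^l).$$

A shift of $y$ by $\operatorname{Re}a_1(x)/m$ makes $a_1$ purely imaginary. For small $x\ne0$, the polynomial $R(x,\cdot)$ has no real root.

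If $m=1$, then $R=y+\mathrm ib(x)$ with $b$ real and vanishing only at $0$. Add to $b$ whichever of $\pm\varepsilon$, $\pm\varepsilon x$ has the sign of $b$ on both sides of $0$. This proves the claim for $m=1$. Now let $m\ge2$.

*Case 1: all $a_l$ are flat.* The monic polynomials with no real root and a given number of roots in the upper half-plane form a connected open set. So there is a monic $R^*$, with smooth coefficients $a_l^*$, such that:

- $R^*=R$ for $|x|\ge\delta$;
- $R^*(x,\cdot)$ has no real root for $x\ne0$;
- near $x=0$, $R^*$ is a product of factors $y\pm\mathrm i$ and $y\pm\mathrm ix$.

Multiply its roots by $\lambda(x)$, that is, replace $a_l^*$ by $\lambda^la_l^*$. The result is split and has no zeros off the origin. It approximates $R$, by the estimate (3) applied to the coefficients.

*Case 2: there is a largest integer $k\ge1$ with $a_l=O(x^{kl})$ for all $l$.* The polynomial $Q(x,v)=x^{-km}R(x,x^kv)$ is monic with smooth coefficients. It has finitely many real zeros, all on $x=0$.

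At each of them $Q$ has order less than $m$. Indeed, order $m$ at $(0,v_0)$ would give $Q(0,v)=(v-v_0)^m$. Then $v_0=0$, since $a_1$ is imaginary. It would follow that $a_l=O(x^{(k+1)l})$ for all $l$, contrary to the choice of $k$.

Apply the induction hypothesis at each zero of $Q$. Then translate the resulting factors along the $v$-axis by distinct small amounts. This approximates $Q$ by functions whose zeros are nondegenerate and lie on $x=0$. By Lemma 3.1, with $I'$ large, we may take them to be monic polynomials $Q_j$.

The real roots of $Q_j(0,\cdot)$ are simple. We make the nonreal roots simple too, by adding a small polynomial in $v$ of degree less than $m$ that vanishes at the real roots. By nondegeneracy, this does not change the real zero set. Now $Q_j=\prod_l(v-\varphi_l(x))$ near $x=0$, with smooth $\varphi_l$.

The polynomials $R_j=x^{km}Q_j(x,y/x^k)$ converge to $R$ and vanish only at the origin. Near it, $R_j=\prod_l(y-x^k\varphi_l(x))$. Each factor is splittable by the case $m=1$. Hence $R_j$, and then $R$, is splittable. □

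**Theorem 3.1** *Let $x_0$ be an isolated zero of a smooth map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\dim\ker D\Phi(x_0)\le2$. Then $\nu(\Phi,x_0)=|i(\Phi,x_0)|$.*

*Proof* By Lemmas 2.1 and 3.2, we may assume that $\Phi$ is a split function on the plane. Its index is the sum of the indices $\pm1$ of its factors.

Let $g_+$ and $g_-$ be factors of index $1$ and $-1$. Their linear parts are $\alpha\zeta+\beta\bar\zeta$ and $\alpha'\bar\zeta+\beta'\zeta$, with $|\beta|<|\alpha|$ and $|\beta'|<|\alpha'|$. Thus $g_+/(\alpha\zeta)$ and $g_-/(\alpha'\bar\zeta)$ have positive real parts on a punctured disc. Consequently $g_+g_-/(\alpha\alpha')$ takes no negative real value, and $g_+g_-+\varepsilon\alpha\alpha'$ has no zero in the disc for any $\varepsilon>0$.

Remove opposite pairs in this way, and translate the remaining $|i|$ factors so that their zeros are distinct. □

We turn to dimension three, with coordinates $x=(u,v,z)$ and $w=(u,v)$. Let $H$ be a real cubic form defining a smooth curve $C\subset\mathbb{CP}^2$. For an even polynomial $G$ put

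$$\Phi_G=(H,G,J),\qquad J=H_uG_v-H_vG_u.$$

Then $\Phi_G(-x)=\operatorname{diag}(-1,1,-1)\Phi_G(x)$. If the origin is an isolated zero, taking degrees gives $-i=i$. So *its index is zero*.

Give polynomials the inner product in which the monomials are orthonormal. We use two spaces:

- $W$ consists of the polynomials of degree at most 2 whose quadratic part is orthogonal to $H_u,H_v,H_z$;
- $V$ consists of the polynomials orthogonal to all multiples of $H$.

The homogeneous parts of an element of $V$ lie in $V$. If $p\in W$ and $H+p=H(\cdot+a)$ for some $a\in\mathbb C^3$, then comparison of quadratic parts gives $a=0$ and $p=0$.

For $p$ of degree less than $d$, with homogeneous parts $p_l$, put $[p]_d=\max_l\|p_l\|^{1/(d-l)}$. The dilation $p\mapsto\rho^{-d}p(\rho\,\cdot)$ divides $[p]_d$ by $\rho$.

**Lemma 3.3** *Suppose that the lowest homogeneous part of $G$ has degree $k\ge4$ and lies in $V$, and that the origin is the only zero of $\Phi_G$ in $B$. Let $k\le r\le\infty$. Suppose that $\Phi_G$ is a $C^r$ limit of smooth maps $g$ with exactly $M\ge0$ zeros, all nondegenerate. Then, on a slightly smaller ball, such a sequence can be chosen so that the 2-jet of $g_1$ at $0$ lies in $W\setminus\{0\}$ and the $k$-jet of $g_2$ at $0$ lies in $V$.*

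*Proof* By Sard's theorem, adding a small constant makes $0$ a regular value of $g_1$. The 2-jet of $g_1$ is then nowhere zero.

Project the quadratic Taylor term of $g_1$ at a point $a$ onto the span of $H_u,H_v,H_z$. As a function of $a$, this converges in $C^1$ to the isomorphism $a\mapsto\partial_aH$. So it vanishes at points $a\to0$, and we replace $g$ by $g(a+\cdot)$.

For a polynomial $q$ of degree at most $k-3$, project the $k$-jet of $qg_1$ onto the multiples of $H$. This linear map converges to the isomorphism $q\mapsto qH$. So there are $q\to0$ such that the $k$-jet of $g_2-qg_1$ lies in $V$. Replace $g_2$ by $g_2-qg_1$.

None of these steps changes the number or the nondegeneracy of the zeros. □

For the first example take

$$H=v(z+v)(z+u)-u^2z.\tag{4}$$

The point $(1:0:0)$ is smooth on $C$, and the discriminant of $H$ in $u$ is $v(z+v)(v^2+vz+4z^2)$, which has distinct roots. So $C$ is smooth.

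Put $P=(0:0:1)$, $P_1=(1:0:0)$ and $P_2=(0:1:0)$. The lines $v=0$, $z=0$ and $u+z=0$ cut out $2P+P_1$, $2P_1+P_2$ and $3P_2$. Hence $12P\sim4L$. Let $G_0\in V$ be a real quartic form of norm one that cuts out $12P$.

Call a pair of real polynomials *hyperbolic* if each common complex zero with real $z$ is real.

**Lemma 3.4** *Let $H$ be given by (4). Let $p\in W$ and $p'\in V$, with $\deg p'\le3$. If $(H+p,G_0+p')$ is hyperbolic, then $p=p'=0$.*

*Proof* Write $\tilde H=H+p$ and $\tilde G=G_0+p'$.

*Step 1: the common zero set consists of lines parallel to the $z$-axis.* The forms $H$ and $G_0$ have no common projective zero other than $P$. So each slice $z=\text{const}$ contains twelve common zeros $w_l(z)$ of $\tilde H$ and $\tilde G$, counted with multiplicity, and $w_l(z)=o(|z|)$ as $z\to\infty$.

For a polynomial $\varphi$, the sum $\sum_l\varphi(w_l(z))$ is a polynomial in $z$, being a trace on the free $\mathbb C[z]$-module $\mathbb C[u,v,z]/(\tilde H,\tilde G)$. For $\varphi=u^2+v^2$ this sum is $o(|z|^2)$ and nonnegative on $\mathbb R$, hence constant. So the $w_l(z)$ are bounded for real $z$, and all the sums are constant. Therefore the zeros do not depend on $z$.

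*Step 2: $p=0$.* Translate $v$ and $z$ to remove the monomials $z^2$ and $u^2$ from $\tilde H$. Then

$$\tilde H=vz^2-u^2z+e(v)uz+h(v)z+\beta(v)u+\gamma(v),$$

where $e,h,\beta$ are monic of degrees $1,2,2$, and $\deg\gamma\le2$. By Step 1 and the coefficient of $z^2$, all common zeros lie in the plane $v=0$.

Fix a large value of $v$. In the projective $(u,z)$-plane, $\tilde H=0$ is a smooth cubic, because after a dilation it is close to $C$. Its divisor at infinity is $2P+P_1$. The line $z=0$ cuts out $2P_1+P_v$, where $P_v=(\xi,0)$ and $\xi=-\gamma/\beta$.

The quartic $\tilde G=0$ meets this cubic neither at a finite point nor at $P_1$. So $12P\sim4L$ on it, and

$$3P_v\sim3L-6P_1\sim12P-3L\sim L.$$

Thus $P_v$ is a flex. With $s=u-\xi$, $e^*=e-2\xi$ and $h^*=h+e\xi-\xi^2$, we have

$$\tilde H=\beta s+h^*z+z(vz+e^*s)-s^2z.$$

At a flex, the quadratic part vanishes on the tangent direction $(s,z)=(-h^*,\beta)$. This gives

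$$v\beta=(e-2\xi)(h+e\xi-\xi^2).\tag{5}$$

The identity holds for all large $v$, hence as an identity of rational functions. It shows that $\xi$ has no finite pole. Since $\xi$ is bounded at infinity, it is constant. After translating $u$, we have $\gamma=0$ and $v\beta=eh$.

If $\beta(v_0)=0$, then $\tilde H$ vanishes on the line $v=v_0$, $z=0$. On this line $\tilde G$ has degree four in $u$, so it has a zero, and hence $v_0=0$. Therefore $\beta=v^2$, $e=v$ and $h=v^2$. Thus $H+p$ is a translate of $H$, and $p=0$.

*Step 3: $p'=0$.* The only line parallel to the $z$-axis on the cone $H=0$ is the axis itself. For any other point $x$ of the cone, the quartic $t\mapsto\tilde G(tx)$ therefore vanishes only at $t=0$. So every homogeneous part of $p'$ vanishes on the cone and is a multiple of $H$. Since $p'\in V$, it is zero. □

**Theorem 3.2** *Let $H$ be given by (4). There is a real quartic form $G$ such that the origin is the only zero of $\Phi_G$, has index zero, and is $C^4$-stable.*

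*Proof* *Choice of $G$.* Use the group law of $C$ with neutral element $P$. For a real point $A$ of infinite order, the twelve points $\pm A,\dots,\pm6A$ are distinct, and their divisor is equivalent to $12P\sim4L$. It is cut out by a real quartic form $G_A\in V$ of norm one. With suitable signs, $G_A\to G_0$ as $A\to P$.

For $A$ close to $P$, Lemma 3.4 remains true with $G_A$ in place of $G_0$. Otherwise, dilate a sequence of counterexamples so that $\max([p]_3,[p']_4)=1$, and pass to a limit. The limit pair is hyperbolic, since a nonreal zero in a real slice is isolated in that slice and would persist. This contradicts Lemma 3.4.

Fix such a $G=G_A$, with all twelve points in $\{z=1,\ |w|<1/2\}$. The intersections are transversal, so $J\ne0$ at them. Hence the origin is the only zero of $\Phi_G$, and its index is zero.

*A lower bound in every slice.* Suppose that $g\to\Phi_G$ in $C^4$ on the ball of radius two, and that no $g$ has a zero. Normalize the sequence by Lemma 3.3 and put $\bar g=(g_1,g_2)$. For $|z|\le1$, let $d_\pm(z)$ be the degree of $\bar g(\cdot,z)$ on

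$$\{w:|w|<1,\ \pm g_3(w,z)>0\}.$$

Eventually $\bar g$ has no zero with $|w|=1$ and $|z|\le1$, and it never has one with $g_3=0$. By homotopy invariance, $d_\pm$ do not depend on $z$.

At $z=1$ there are twelve nondegenerate zeros, and at each of them $g_3$ has the sign of the Jacobian. So $d_+-d_-=12$. Consequently, *if all zeros of $\bar g$ in a slice are nondegenerate, there are at least twelve of them.*

*A slice with fewer zeros.* Write $g_1=H+p+E$ and $g_2=G+p'+E'$, where $p$ and $p'$ are the jets of orders 2 and 3. Put $\rho=\max([p]_3,[p']_4)$, so that $0<\rho\to0$. Along a subsequence,

$$\big(\rho^{-3}g_1(\rho x),\ \rho^{-4}g_2(\rho x)\big)\longrightarrow(H+\hat p,\ G+\hat p')\tag{6}$$

in $C^1$ on compact sets. Here $\hat p\in W$ and $\hat p'\in V$ are not both zero. By Taylor's formula, the rescaled remainders are at most $\eta|x|^3$ and $\eta|x|^4$ on the whole rescaled ball, with $\eta\to0$.

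The limit pair is not hyperbolic, so it has nonreal zeros for an open set of real $z$. The product of its Jacobian in $w$ over the twelve zeros of a slice is a polynomial in $z$, and it is nonzero for large $z$. We can therefore choose a real $z_0$ whose slice has at most ten real zeros, all nondegenerate.

The forms $H(w,0)$ and $G(w,0)$ have no common zero $w\ne0$. With the remainder estimates, this confines the zeros of the left side of (6) in the slice $z_0$ to a fixed bounded set. So eventually $\bar g(\cdot,\rho z_0)$ has at most ten zeros in the unit disc, all nondegenerate. This contradicts the lower bound. □

To force many zeros we need a quantitative substitute for Lemma 3.4.

**Lemma 3.5** *Let $X\subset\mathbb{CP}^3$ be a cubic surface which is not a cone and has a smooth plane section $C$. Let $P\in C$, and suppose that $3P-L$ has infinite order in $\operatorname{Pic}C$. If the divisor $D$ is cut on $X$ by a form of degree $d$, then*

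$$\operatorname{mult}_PD\le\Big(3-\frac1{29}\Big)d.$$

*Proof* The surface is smooth along $C$, so its singularities are isolated. Lines of $X$ through $P$ lie in the tangent plane. There are at most two, because $P$ is not a flex of $C$. Write $D=a_1\ell_1+a_2\ell_2+D'$, where $D'$ contains no line through $P$ and absent lines are omitted. Put $a=a_1+a_2$ and $d'=\deg D'$, so that $a+d'=3d$.

Let $\Gamma$ be a component of $D'$, of degree $e$. If $\Gamma$ is not in the tangent plane, intersecting with that plane gives $2\operatorname{mult}_P\Gamma\le e$. Otherwise $e\le3$ and $\operatorname{mult}_P\Gamma\le e-1$. In both cases $\operatorname{mult}_P\Gamma\le2e/3$. Hence

$$\operatorname{mult}_PD\le a+\tfrac23d'=3d-\tfrac13d'.$$

It suffices to prove $a\le28d'$, and we may assume that $\ell_1$ exists.

Pass to the minimal resolution and to strict transforms. Let $L$ also denote the class of a plane section. For a class $A$ put $A^0=3A-(A\cdot L)L\in L^\perp$. By Lemma 2.4(b), minus the intersection form is a Euclidean structure on the rank six lattice $L^\perp$.

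Adjunction gives $\Gamma^2\ge e-2\ge-1$. So $|\Gamma^0|^2=3e^2-9\Gamma^2\le12e^2$, and therefore $|D'^0|\le\sqrt{12}\,d'$.

Let $U$ be the real span of the exceptional curves and of $\ell_1-\ell_2$. These generators restrict trivially to $C$, whereas $\ell_1^0$ restricts to $3P-L$, which has infinite order. So $\ell_1^0\notin U$, and $\dim U\le5$.

Choose a basis of $U$ among the generators. The exceptional curves have squared length 2, and $\ell_1-\ell_2$ has squared length 4. By Hadamard's inequality, the Gram determinant of the basis is at most $64$. After adjoining $\ell_1^0$, the Gram determinant is a positive integer. Hence $\operatorname{dist}(\ell_1^0,U)\ge1/8$.

The total transform of $D$ has class $dL$, so $a\ell_1^0+D'^0\in U$. Thus $a\le8\sqrt{12}\,d'\le28d'$. □

**Theorem 3.3** *For every $M_0$ there is a polynomial map $\Phi:\mathbb R^3\to\mathbb R^3$ with an isolated zero at the origin such that $i(\Phi,0)=0$ and $\nu(\Phi,0)\ge M_0$.*

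*Proof* *Step 1: construction.* Take a smooth real cubic $C=\{H=0\}$ and a real point $P$ such that $3P-L$ has infinite order. This excludes only countably many points. Let $k\ge4$ be even and put $N=3k-1$. There is a real point $P'\ne P$ with $NP+P'\sim kL$.

Choose coordinates in which $P=(0:0:1)$, the tangent at $P$ is $v=0$, and $P'$ is off the line $z=0$. Let the real form $G_0\in V$ cut out $NP+P'$. Near $P$ the curve is $(t:\phi(t):1)$, and we may assume that $G_0(t,\phi(t),1)=t^Ne(t)$ with $e(0)=1$. Write $\prod_{l=1}^N(s-l)=s^N+\sum_{l<N}b_ls^l$, and define

$$G=G_0+\sum_{l<N}b_l\,u^lz^{\,k-l+2N(N-l)}.$$

This is an even polynomial with lowest part $G_0$. On the cone,

$$G\big(z(t,\phi(t),1)\big)=z^k\Big(t^Ne(t)+\sum_{l<N}b_lt^lz^{2N(N-l)}\Big).\tag{7}$$

By Rolle's theorem, the bracket has at most $N$ zeros, with multiplicity, in a fixed small interval $|t|\le\tau_0$. The substitution $t=sz^{2N}$ shows that for small $z\ne0$ it has $N$ simple zeros, which tend to $0$ with $z$. At these zeros, $J$ equals $-H_v/z$ times the $t$-derivative of (7), so $J\ne0$.

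All other small nonzero common zeros of $H$ and $G$ have direction close to $P'$. The lowest part of $J$ does not vanish there, because $P'$ is a transversal intersection. So the origin is an isolated zero of $\Phi_G$, of index zero.

Suppose that $g\to\Phi_G$ in $C^\infty$ and that each $g$ has exactly $M$ zeros, all nondegenerate. We show that

$$2M\ge k/29-3,\tag{8}$$

which proves the theorem.

*Step 2: rescaling.* Normalize by Lemma 3.3. Write $g_1=H+p+E$ and $g_2=S+E'$, where $p\in W\setminus\{0\}$ and $S=\sum_{l\le k}S_l\in V$ are the jets of orders 2 and $k$. Then $S\to G_0$ and $E\to0$, and $E'$ is bounded in $C^\infty$.

Put $\rho=[p]_3$ and $\mu=\|S(\rho\,\cdot)\|$. Then $\rho\to0$ and $\rho^k=O(\mu)$. Along a subsequence,

$$\rho^{-3}g_1(\rho x)\to H+\hat p,\qquad\mu^{-1}g_2(\rho x)\to Q\tag{9}$$

in $C^\infty$ on compact sets, with $0\ne\hat p\in W$ and $0\ne Q\in V$. Let $d=\deg Q\le k$. We may also assume that each $S_l$ either vanishes along the whole sequence or satisfies $S_l/\|S_l\|\to Q_l\in V$. The top part of $Q$ is a multiple of $Q_d$.

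The projective closure $X$ of $H+\hat p=0$ has $C$ as its section at infinity. It is not a cone, since $H+\hat p$ is not a translate of $H$. Let $m$ be the multiplicity at $P$ of the divisor cut on $X$ by the homogenization of $Q$. By Lemma 3.5, $m\le(3-1/29)d$.

*Step 3: two rectangles on the surface $g_1=0$.* No $Q_l$ vanishes identically on $C$. Choose $0<\tau\le\tau_0$ so that no $Q_l(t,\phi(t),1)$ vanishes for $0<|t|\le\tau$. Then choose $\delta$ small and $\Lambda$ large, and finally go far enough along the sequence. Consider the two rectangles

$$|t|\le\tau,\qquad\Lambda\rho\le\pm z\le\delta.$$

By Taylor's formula, $z^{-3}g_1(z(t,\psi,1))-H(t,\psi,1)$ is $O(1/\Lambda)+o(1)$ there, for bounded $\psi$. The same holds for each of its derivatives in $t$, $\psi$ and $s=\log|z|$. The implicit function theorem gives a function $\psi(t,z)$ with $g_1(z(t,\psi,1))=0$, and $\psi-\phi$ obeys the same estimates. Put

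$$\Psi(t,z)=(g_2,g_3)\big(z(t,\psi(t,z),1)\big).$$

The map $\Psi$ has at most $M$ zeros, all nondegenerate. By avoiding countably many values of $\tau$, $\delta$ and $\Lambda$, we ensure that none lies on the boundaries. So the winding number of $\Psi$ around each rectangle is at most $M$ in absolute value. We now count the zeros of $\Psi_1$ on the sides.

*Outer side, $|z|=\delta$.* By Step 1 and convergence, $\Psi_1$ has exactly $N$ zeros here. The product $\Psi_2\,\partial_t\Psi_1$ has the same nonzero sign at all of them. So between the first and the last of them, the argument of $\Psi$ changes by $\pm(N-1)\pi$.

*Lateral sides, $t=\pm\tau$.* Here $\Psi_1=\sum_lz^lS_l(t,\psi,1)+E'$. By the choice of $\tau$, each nonzero summand has the form $a_le^{ls}(1+\varepsilon_l(s))$. The constant $|a_l|$ is comparable to $\|S_l\|$, and $\varepsilon_l$ is small in $C^k$.

For $l<d$ we have $\|S_l\|\rho^l=O(\|S_d\|\rho^d)$. Since $|z|\ge\Lambda\rho$, these summands can be absorbed into $\varepsilon_d$, with an error $O(1/\Lambda)$ in $C^k$. Likewise $E'$ can be absorbed into $\varepsilon_k$, with an error $O(\delta)$. By Lemma 2.5, $\Psi_1$ has at most $k-d$ zeros on each lateral side.

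*Inner side, $|z|=\Lambda\rho$.* The functions $t=u/z$ and $\sigma=1/z$ are real analytic coordinates on $X$ near $P$. Let $h(t,\sigma)$ be the restriction of $z^{-d}Q$ to $X$. It has order $m$ at the origin, and $h(t,0)\ne0$ for $0<|t|\le\tau$.

Up to a unit, $h$ is a product of at most $m$ irreducible real analytic germs. By Puiseux's theorem, each has at most two real half-branches. For large $\Lambda$, each half-branch meets the pair of lines $\sigma=\pm1/\Lambda$ once, at a simple zero of its factor. So on one of these two lines, $h$ has at most $m$ zeros in $[-\tau,\tau]$, counted with multiplicity.

By (9), $\mu^{-1}\Psi_1(\cdot,\pm\Lambda\rho)$ converges in $C^\infty$ to $(\pm\Lambda)^dh(\cdot,\pm1/\Lambda)$. By Rolle's theorem, $\Psi_1$ eventually has at most $m$ zeros on the inner side of one of the two rectangles.

*Step 4: conclusion.* For that rectangle, the number $Z$ of zeros of $\Psi_1$ on the inner and lateral sides satisfies

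$$Z\le2(k-d)+m\le(3-1/29)k.$$

Between consecutive zeros of $\Psi_1$, the argument of $\Psi$ changes by at most $\pi$. Hence $2\pi M\ge(N-1)\pi-(Z+1)\pi$, which gives (8). □

**Remark 3.1** The smooth, analytic and polynomial versions of [7, Question 4.3] have a negative answer already for maps $\mathbb R^3\to\mathbb R^3$. Indeed, a homotopy of the kind asked for there would give maps without zeros converging in $C^4$ to the map of Theorem 3.2.

## 4 Applications

We return to problem (1). As in [3], the function $f$ is fixed, while the operator and the constraints are perturbed. Perturbed data $(\tilde F,\tilde c)$ are of the kind described in Sect. 2. They *converge in $C^r$* if $\tilde F$, $\tilde c$ and $\nabla_y\tilde c$ converge to $F$, $c$ and $\nabla_yc$ in $C^r$ on compact sets. A solution $x_0$ is *$C^r$-stable* if, along every such sequence, each neighborhood of $x_0$ eventually contains a solution.

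**Lemma 4.1** *Let $x_0$ be a strict solution of (1) and $1\le r\le\infty$. The natural map (2) is smooth on a ball $B$ around $x_0$, and the following hold.*

(a) *If the data converge in $C^r$, their natural maps converge to $\Phi$ in $C^r(B)$.*

(b) *If $a$ is smooth and supported in the interior of $B$, then $\Phi-a$ is the natural map on $B$ of perturbed data. These converge in $C^r$ when $a\to0$ in $C^r$.*

*Proof* Let $A$ be the active set at $x_0$, and consider the system

$$y-x+F(x)+\nabla f(y)+\sum_{l\in A}\lambda_l\nabla_yc_l(x,y)=0,\qquad c_l(x,y)=0\quad(l\in A).$$

Its Jacobian in $(y,\lambda)$ at the solution is invertible, by convexity and linear independence. The implicit function theorem gives a smooth solution $(y(x),\lambda(x))$, which depends continuously in $C^r$ on the data. For nearby $x$ and nearby data, the multipliers stay positive and the other constraints stay inactive. By convexity, $y(x)$ is then the generalized projection in (2). This proves smoothness and (a).

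For (b), take

$$\tilde c(x,y)=c(x,y-a(x)),\qquad\tilde F(x)=F(x)-a(x)+\nabla f(y(x))-\nabla f(y(x)+a(x)),\tag{10}$$

with the data unchanged outside $B$. The new system is solved by $y(x)+a(x)$ with the same multipliers. □

So a strict isolated solution is $C^r$-stable exactly when it is a $C^r$-stable zero of $\Phi$. This gives a converse of [3, Theorem 4.2].

**Theorem 4.1** *Let $x_0$ be a strict isolated solution of the smooth problem (1), of index $i$. Suppose that $\dim\ker D\Phi(x_0)\le2$, which always holds for $n\le2$. Then there are arbitrarily $C^\infty$-small perturbations with exactly $|i|$ solutions in a fixed neighborhood of $x_0$. For each $1\le r\le\infty$, the following are equivalent:*

(i) *$i\ne0$;*

(ii) *$x_0$ is $C^r$-stable;*

(iii) *for every smooth finite-dimensional family of data through $(F,c)$ and every neighborhood of $x_0$, all sufficiently close parameter values give a solution in that neighborhood.*

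*Proof* The first assertion follows from Theorem 3.1 and Lemma 4.1(b). The implication (i)⇒(ii) follows from Lemma 4.1(a) and the invariance of degree, and (ii)⇒(iii) is immediate.

If $i=0$, Theorem 3.1 gives $a_j\to0$ in $C^\infty$, supported near $x_0$, such that $\Phi-a_j$ has no zero in a fixed ball around $x_0$. Apply Lemma 2.2 and insert the resulting $a(t,x)$ in (10). This family violates (iii). □

**Theorem 4.2** *Let $n\ge3$.*

(a) *There is a problem (1) with polynomial data and a strict isolated solution that has index zero and is $C^4$-stable.*

(b) *For each $M_0\ge1$ there is a problem (1) with polynomial data and a strict isolated solution of index zero with the following property. Every sufficiently $C^\infty$-close problem has a solution in a fixed isolating neighborhood. It has at least $M_0$ solutions there if they are all nondegenerate zeros of its natural map.*

*In both cases one may take $f=0$ and either $K\equiv\mathbb R^n$ or $F(x)=x+(1,\dots,1)$.*

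*Proof* Let $\Theta$ be the suspension to $\mathbb R^n$ of the map in Theorem 3.2 or Theorem 3.3, respectively. For $K\equiv\mathbb R^n$ and $F=\Theta$, the natural map is $\Theta$.

For $F(x)=x+(1,\dots,1)$ and $K(x)=\{y:y\ge x-\Theta(x)\}$, the origin is a strict solution. The natural map is the componentwise minimum of $F$ and $\Theta$, which equals $\Theta$ near the origin. In both cases apply Lemmas 2.1 and 4.1(a). □

**Corollary 4.1** *Let $4\le r\le\infty$. A nonzero index is necessary and sufficient for $C^r$-stability of every strict isolated solution of every smooth problem (1) in $\mathbb R^n$ if and only if $n\le2$.*

**Example 4.1** Let $\Phi_G$ be as in Theorem 3.2. It has degree five, so $\Phi_G(x)=T(x,\dots,x)$ for a map $T(x^1,\dots,x^5)$ that is affine in each block.

Consider 18 players with two actions each. Arrange the probabilities of their first actions, minus $1/2$, in six blocks $x^0,\dots,x^5\in[-\frac12,\frac12]^3$. Let the payoff advantages of the first actions be $T(x^1,\dots,x^5)$ for block 0, and $x^{l+1}-x^0$ for blocks $l=1,\dots,5$, where $x^6=x^1$. Each advantage is multiaffine in the coordinates of the other players, so this defines a finite game.

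Its equilibria solve a variational inequality on the cube. Near the origin, the natural map is minus the vector of advantages, which is equivalent to a suspension of $\Phi_G$. So the origin is an isolated completely mixed equilibrium of index zero that survives all small payoff perturbations. Its Jacobian has corank three. Thus the characterization in [9, Theorem 3.5] does not extend to corank three.

**Remark 4.1** The quartic in Theorem 3.2 is obtained by compactness, and we give no explicit bound on how close $A$ must be to $P$. Corollary 4.1 makes no assertion for $r\le3$. Theorem 4.1 does not cover set-valued operators or solutions that are not strict.

## References

1. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Kien, B.T., Wong, M.M., Wong, N.C., Yao, J.C.: Degree theory for generalized variational inequalities and applications. Eur. J. Oper. Res. **192**, 730–736 (2009)
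3. Wang, Z.B., Xiao, Y.B., Chen, Z.Y.: Degree theory for generalized mixed quasi-variational inequalities and its applications. J. Optim. Theory Appl. **187**, 43–64 (2020)
4. O'Neill, B.: Essential sets and fixed points. Am. J. Math. **75**, 497–509 (1953)
5. Simon, C.P., Titus, C.J.: Removing index-zero singularities with $C^1$ perturbations. In: Dynamical Systems, Warwick 1974. Lecture Notes in Mathematics, vol. 468. Springer, Berlin (1975)
6. Anker, D.: On removing isolated zeroes of vector fields by perturbation. Nonlinear Anal. **8** (1984)
7. Coffman, A., Lebl, J.: Removing isolated zeroes by homotopy. arXiv:1712.01787
8. Gusein-Zade, S.M.: On the existence of deformations without critical points (the Teissier problem for functions of two variables). Funct. Anal. Appl. **31**, 58–60 (1997)
9. Pahl, L.: Index and robustness of mixed equilibria: an algebraic approach. arXiv:2603.04298 (2026)
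10. A'Campo, N.: Le groupe de monodromie du déploiement des singularités isolées de courbes planes I. Math. Ann. **213**, 1–32 (1975)
11. Kummer, M., Shamovich, E.: On deformations of hyperbolic varieties. arXiv:1608.03786
12. Kriegl, A., Michor, P.W.: The Convenient Setting of Global Analysis. American Mathematical Society, Providence (1997)
13. Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin (1983)
14. Mather, J.N.: Stability of $C^\infty$ mappings I. The division theorem. Ann. Math. **87**, 89–104 (1968)
15. Dolgachev, I.V.: Classical Algebraic Geometry: A Modern View. Cambridge University Press, Cambridge (2012)
16. Karlin, S., Studden, W.J.: Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York (1966)
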